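\documentclass[journal,10pt,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{The Weighted Fused Lasso Path is\\ Quasi-Polynomial on Planar Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
On a chain of $n$ vertices, the solution path of the weighted fused lasso has $\Theta(n^2)$ linear segments in the worst case. For images and other graphs, the available bounds are exponential. We prove that on every planar graph, and so on the 2D grid, the path has at most $n^{\mathcal{O}(\log^4 n)}$ segments, whatever the weights and the input. Some weighted grids need $n^{\Omega(\log n)}$ segments, and adding diagonal edges to the grid raises this to $2^{\Omega(\sqrt n)}$. We also prove that the path is polynomial on trees, and that the worst case for treewidth $w$ is $(2n/w)^{\Theta(w)}$. The planar result follows from a quasi-polynomial bound for two-parameter minimum cuts in planar networks with arbitrarily many sources and sinks.
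\end{abstract}

\section{Introduction}

Let $G$ be a graph with a set $V$ of $n$ vertices and with $m$ edges. Given an input $y\in\mathbb{R}^V$, edge weights $\alpha_{uv}\ge 0$ and a penalty $\gamma\ge0$, the \emph{weighted fused lasso} (WFL) on $G$ is the problem
\begin{equation}\label{eq:wfl}
\underset{x\in\mathbb{R}^V}{\text{minimize}}\;\; \frac12\sum_{v\in V}(x_v-y_v)^2+\gamma\sum_{uv}\alpha_{uv}|x_u-x_v| .
\end{equation}
It is an instance of the generalized lasso \cite{tt}. When $G$ is a square grid, it is anisotropic total variation denoising of an image \cite{rof,chambolle}. For one value of $\gamma$, its unique solution $x^*(\gamma)$ can be found exactly, in polynomial time, by network flow methods \cite{hochbaum,cd}.

To tune $\gamma$, one would like to have the whole \emph{solution path} $\{x^*(\gamma):\gamma\ge0\}$. This path is continuous and piecewise linear \cite{tt}, and the algorithms of \cite{hoefling,tt,at} trace it one piece at a time. Their cost therefore depends on the number $T$ of linear segments. We write $T(G)$ for the maximum of $T$ over all inputs and weights on $G$.

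For a chain, $T$ is well understood. With equal weights, $T\le n$ \cite{friedman}. With arbitrary weights, Bento, Furmaniak and Ray \cite{bfr} proved that $T(G)=\Theta(n^2)$.Much less is known beyond chains. Arnold and Tibshirani \cite{at} note that the number of steps of the path algorithm is not well understood, and record the general bound $3^m$. For the lasso with an arbitrary design, exponentially many segments do occur \cite{my}, and exact tuning on validation data is NP-complete \cite{sharma}. Does image denoising behave like the chain, or like the general lasso?

The level sets of $x^*(\gamma)$ are minimum cuts that depend on two parameters, the level and the penalty. The closest earlier work is thus in parametric optimization. In general networks, two-parameter minimum cuts can be exponentially numerous, even under a monotonicity assumption \cite{alm}. With one parameter, polynomial bounds are known for bounded treewidth \cite{fbs,eppstein}. Parametric shortest paths have $n^{\Theta(\log n)}$ pieces in the worst case \cite{gusfield,carstensen}, also with several parameters \cite{bfp} and in planar graphs \cite{gr}.

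By duality, the shortest path bounds apply to planar cuts between one source and one sink on a common face. They give no upper bound for \eqref{eq:wfl}, where \emph{every} vertex acts as a source or a sink, and where merging the sources destroys planarity \cite{mn,bkmnw}. For such networks we know of no earlier bound below the $2^{\mathcal{O}(\sqrt n)}$ that one can extract from planar separators.

$\bullet$ The central result of this paper is that $T(G)\le n^{\mathcal{O}(\log^4 n)}$ for every planar graph. It cannot be improved to a polynomial bound, and it fails for the simplest non-planar grids. We also determine how $T$ grows with treewidth. The table collects the worst-case bounds.

\begin{center}
\begin{tabular}{l|l|l}
graphs & lower bound & upper bound\\ \hline
chains \cite{bfr} & $\Omega(n^2)$ & $\mathcal{O}(n^2)$\\
trees & $\Omega(n^2)$ \cite{bfr} & $\mathcal{O}(n^9)$\\
treewidth $w$ & $(2n/w)^{\Omega(w)}$ & $(2n/w)^{\mathcal{O}(w)}$\\
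planar graphs, four-neighbor grids & $n^{\Omega(\log n)}$ & $n^{\mathcal{O}(\log^4 n)}$\\
eight-neighbor grids, two-layer grids & $2^{\Omega(\sqrt n)}$ & $2^{\mathcal{O}(\sqrt n\log n)}$
\end{tabular}
\end{center}

\section{Main results}

We first express $T$ in terms of cuts. For $X\subseteq V$, let $\alpha(\partial X)$ be the total weight of the edges with exactly one end in $X$. For a vector $b$, let $b(X)=\sum_{v\in X}b_v$. We write $a_+=\max\{a,0\}$.

\begin{theorem}\label{th:cuts}
For $s>0$ and $t\in\mathbb{R}$, the set $\{v: s\,x_v^*(1/s)>t\}$ minimizes
\begin{equation}\label{eq:level}
f_{s,t}(X)=\alpha(\partial X)+t|X|-s\,y(X).
\end{equation}
Moreover, there is a triangle in the $(s,t)$-plane on which the function $\min_X f_{s,t}(X)$ has at least $T/2$ affine pieces.
\end{theorem}

The first statement is well known \cite{hochbaum,chambolle}. Both are proved in the Supplementary Material. We will count pieces in a slightly more general setting, for which we use the following notation.

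\begin{itemize}[leftmargin=*]
\item An \emph{energy} on $G$ is a family of set functions $f_p(X)=\alpha(\partial X)+b_p(X)$. Here $p$ ranges over a triangle $W\subset\mathbb{R}^2$, the weights $\alpha\ge0$ do not depend on $p$, and $b_p\in\mathbb{R}^V$ is an affine function of $p$. Its \emph{mirror} is $\bar f_p(X)=\alpha(\partial X)-b_p(X)$.
\item The \emph{value function} $F(p)=\min_X f_p(X)$ is concave and piecewise affine. The \emph{cells} of such a function, or of the energy, are the maximal two-dimensional convex polygons on which it is affine.
\item A set $Z\subseteq V$ \emph{guards} $f$ if $f_p(U)\ge0$ for every $p\in W$ and every $U$ disjoint from $Z$.
\item An energy has \emph{type} $(k,l)$ if it is guarded by a set of at most $k$ vertices and its mirror is guarded by a set of at most $l$ vertices. Every energy has type $(n,n)$.
\end{itemize}

We drop the subscript $p$ when this causes no confusion. Three observations will be used repeatedly.

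{\bf 1)} The value $f(U)$ is the sum of $f$ over the connected components of the induced subgraph $G[U]$. Checking one edge at a time gives
\begin{align}
f(A)+f(B)&\ge f(A\cup B)+f(A\cap B),\label{eq:sub}\\
f(A)+\bar f(B)&\ge f(A\setminus B)+\bar f(B\setminus A).\label{eq:posi}
\end{align}
Since $\bar f(U)=f(V\setminus U)-b(V)$, an energy and its mirror have the same cells.

{\bf 2)} By the submodular inequality \eqref{eq:sub}, a union of minimizers of $f_p$ is a minimizer, so there is a largest one. Suppose that $D$ lies in the largest minimizer for every $p\in W$. Then we may \emph{contract} each component of $G[D]$ to a vertex, adding up the entries of $b$ and the weights of parallel edges. This preserves the value function and planarity. A set that guards $f$, or $\bar f$, is mapped to a set that guards the new energy, or its mirror.

{\bf 3)} If $W$ is tiled by triangles, the number of cells on $W$ is at most the sum of the numbers of cells on the tiles. Any $L\ge1$ lines cut $W$ into polygons that can be tiled by $\mathcal{O}(L^2)$ triangles in total. Hence, given $j$ value functions with at most $c$ cells each, we can tile $W$ by $\mathcal{O}(j^2c^4)$ triangles on each of which all of them are affine.

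$\bullet$ We treat planar graphs first, then bounded treewidth, and then the lower bounds.

\begin{theorem}\label{th:planar}
Every energy on a planar graph $G$ with $n\ge2$ vertices has at most $n^{\mathcal{O}(\log^4 n)}$ cells. Consequently, $T(G)\le n^{\mathcal{O}(\log^4 n)}$.
\end{theorem}

Why should this be true? With few guards, planar duality turns the problem into one about shortest walks. We show that the number of guards can always be reduced by a constant factor, at the price of a quasi-polynomial subdivision of $W$. Sets of negative energy that contain few guards are found by solving problems with few guards. Those that contain many guards are of two kinds. Some stay inside the minimizer as $p$ moves a little, and can be contracted. The others may be exponentially many, but each contains one of only $n$ fixed sets, and so a few guards meet them all.

Fix $n$, and put
\[
r=\lceil 2\ln n\rceil+4,\qquad \epsilon=1/(200n^4).
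\]
Let $P(k,l)$ be the largest number of cells of an energy of type $(k,l)$ on a planar graph with at most $n$ vertices. By observation 1, $P(k,l)=P(l,k)$.

Our first lemma combines known tools: moving supplies into dual edge lengths \cite{mn}, keeping track of homology classes of walks \cite{en}, and Gusfield's doubling argument \cite{gusfield}.

\begin{lemma}\label{lem:few}
$P(r,r)\le n^{\mathcal{O}(r\log n)}$.
\end{lemma}
\begin{proof}
Let $Y\neq\emptyset$ be a set of at most $2r$ vertices that guards both $f$ and $\bar f$. For $\pi\in\mathbb{Z}^V$, put
\[
f(\pi)=\sum_{uv}\alpha_{uv}|\pi_u-\pi_v|+\sum_v b_v\pi_v
=\sum_{j\ge1}f(\{\pi\ge j\})+\sum_{j\le-1}\bar f(\{\pi\le j\}).
\]
If $\pi$ takes only the values $0$ and $1$ on $Y$, then all sets on the right other than $\{\pi\ge1\}$ are disjoint from $Y$. For such $\pi$ we therefore have $f(\pi)\ge F$.

By adding edges of weight zero, we may assume that $G$ is a connected plane graph. The case of one vertex is trivial. For each edge $uv$, let $(u,v)$ denote the directed dual edge that crosses it with $u$ on its left. A finite collection $\Gamma$ of closed dual walks has winding numbers $\pi\in\mathbb{Z}^V$, unique up to an additive constant: $\pi_u-\pi_v$ is the number of uses of $(u,v)$ minus the number of uses of $(v,u)$.

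Fix $o\in Y$ and, for each $v$, a path in $G$ from $v$ to $o$. Let $\omega_v(u,u')$ be $1$ if this path steps from $u$ to $u'$, $-1$ if it steps from $u'$ to $u$, and $0$ otherwise. Summing over the edges of $\Gamma$, we get $\pi_v=\pi_o+\omega_v(\Gamma)$. Give $(u,u')$ the cost $\alpha_{uu'}+\sum_v b_v\,\omega_v(u,u')$, which is affine in $p$. Then
\begin{equation}\label{eq:walks}
\operatorname{cost}(\Gamma)+\pi_o\,b(V)\ge f(\pi).
\end{equation}
For any $X\subseteq V$, the dual edges $(u,v)$ with $u\in X$ and $v\notin X$ split into at most $m$ closed walks, each of length at most $m$. These give equality in \eqref{eq:walks}, with $\pi$ the indicator of $X$.

Let $J=\lceil\log_2 m\rceil$. We conclude that $F$ is the minimum of the left side of \eqref{eq:walks} over $\pi_o\in\{0,1\}$ and over collections of at most $2^J$ closed walks of length at most $2^J$, subject to $\pi_o+\omega_v(\Gamma)\in\{0,1\}$ for all $v\in Y$.

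Call $(\omega_v)_{v\in Y}$ the \emph{class} of a walk or of a collection. Only $n^{\mathcal{O}(r)}$ classes occur. For $j=0,\dots,J$, tabulate the least cost of a walk of length at most $2^j$ with given ends and class. Then, for $j=0,\dots,J$, tabulate the least cost of a collection of at most $2^j$ closed walks of length at most $2^J$ with a given class. Finally, compute $F$. Entries for which no walk or collection exists are omitted.

This gives $\mathcal{O}(\log n)$ tables with $n^{\mathcal{O}(r)}$ entries each. Every entry is a minimum of $n^{\mathcal{O}(r)}$ candidates, and a candidate is an affine function plus at most two entries of the previous table. Take a convex polygon on which the previous table is affine. The lines on which two distinct candidates agree cut it into $n^{\mathcal{O}(r)}$ convex polygons on which the next table is affine. Multiplying over the tables proves the lemma.
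\end{proof}

The next lemma lets us pass from a triangle to regions that are much smaller than the triangle in every direction. Let $\lambda_1,\lambda_2,\lambda_3$ be the barycentric coordinates of $W$. For $q$ in the interior of $W$, define the \emph{Macbeath region}
\[
M(q)=\{p:\ |\lambda_i(p)-\lambda_i(q)|\le\epsilon\lambda_i(q)\text{ for } i=1,2,3\}.
\]
This is a convex polygon with at most six sides, and
\begin{equation}\label{eq:stretch}
q\pm(p-q)/\epsilon\in W\quad\text{for all } p\in M(q).
\end{equation}

\begin{lemma}\label{lem:cover}
For every energy on a planar graph with at most $n$ vertices, there are $n^{\mathcal{O}(1)}$ regions $M(q)$ such that each cell has a two-dimensional intersection with one of them.
\end{lemma}

The proof is a counting argument, given in the Supplementary Material. The following lemma is the key step.

\begin{lemma}\label{lem:kernel}
Let $f$ be a submodular function on the subsets of a set $\Omega$, with $|\Omega|\le n$ and $f(\emptyset)=0$. Let $N(U)=\|\sum_{v\in U}d_v\|$, where the $d_v$ are vectors in a normed space. Call a nonempty set $U$ \emph{stable} if
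\[
f(A)-f(U)>N(U\setminus A)\quad\text{for every } A\subsetneq U.
\]
If no subset of $\Omega$ is stable, then there are at most $n$ subsets of $\Omega$, called \emph{kernels}, such that
\begin{enumerate}[label=(\roman*)]
\item every $U\subseteq\Omega$ with $f(U)<N(U)$ contains a kernel;
\item every kernel contains a set $A$ with $f(A)<N(A)/\epsilon$.
\end{enumerate}
\end{lemma}
\begin{proof}
\emph{Step 1: a lower bound on $f$.} We claim that, for $S\subseteq\Omega$ and $\sigma>0$,
\begin{equation}\label{eq:floor}
N(A)\le\sigma+\tfrac14 f(A)_+\ \ \forall A\subseteq S
\quad\Longrightarrow\quad f(A)\ge-3n\sigma\ \ \forall A\subseteq S.
\end{equation}
Let $U$ minimize $f(A)+3\sigma|A|$ over $A\subseteq S$. Then $f(U)\le0$. For $A\subsetneq U$, the gap $\theta=f(A)-f(U)$ satisfies $\theta\ge3\sigma$ and $\theta\ge f(A)_+$. Hence
\[
N(U\setminus A)\le N(U)+N(A)\le2\sigma+\theta/4<\theta .
\]
No set is stable, so $U=\emptyset$, and \eqref{eq:floor} follows.

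\emph{Step 2: critical sets.} Put $c=24n$. Call $U$ \emph{critical}, with \emph{scale} $\sigma=N(U)$, if
\[
\sigma>0,\qquad f(U)\le c\sigma,\qquad N(A)\le\sigma+f(A)_+/c\ \ \forall A\subseteq U .
\]
Every $U$ with $f(U)<N(U)$ contains a critical set. To see this, consider the sets $A\subseteq U$ with $f(A)\le cN(A)$, of which $U$ is one, and choose among them a set $A^*$ that maximizes $N$. Then $N(A)\le N(A^*)+f(A)_+/c$ for every $A\subseteq U$. If $N(A^*)=0$, then $f(U)<N(U)=0$, which contradicts \eqref{eq:floor} for small $\sigma$. So $A^*$ is critical.

\emph{Step 3: intersections.} We claim that critical sets $U,U'$ with scales at most $\sigma$ satisfy
\begin{equation}\label{eq:inter}
f(U\cap U')\le90n\sigma .
\end{equation}
Let $-\delta\le0$ be the minimum of $f$ over the subsets of $U\cup U'$, and let $A$ be any such subset. By submodularity, $f(A\cap U)$ and $f(A\cap U')$ are at most $f(A)+c\sigma+\delta$, and $f(A\cap U\cap U')\le f(A)+2c\sigma+2\delta$. Inclusion--exclusion and criticality give
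\[
N(A)\le N(A\cap U)+N(A\cap U')+N(A\cap U\cap U')
\le 7\sigma+\frac{\delta}{6n}+\frac{f(A)_+}{8n}.
\]
By \eqref{eq:floor}, $\delta\le21n\sigma+\delta/2$, that is, $\delta\le42n\sigma$. Thus $f(U\cap U')\le2c\sigma+\delta\le90n\sigma$.

\emph{Step 4: anchors and cores.} Let $U$ be critical with scale $\sigma$. Call $A\subseteq U$ \emph{cheap in $U$} if $f(A)\le90n\sigma$; the set $U$ itself is cheap. For $u\in U$, let $C(u)$ be the intersection of the cheap sets that contain $u$.

By \eqref{eq:floor}, $f\ge-3n\sigma$ on the subsets of $U$. So, by submodularity, the value of $f$ on the union or on the intersection of $j\ge1$ subsets of $U$ is at most the sum of their values plus $3n\sigma j$. Since $C(u)$ is the intersection of at most $n$ cheap sets, $f(C(u))\le93n^2\sigma$.

Partition $U$ into classes on which $C(\cdot)$ is constant. Some class $K$ has $N(K)\ge\sigma/n$. Pick $u\in K$, and note that $K\subseteq C(u)$. Since $v\in C(v')$ implies $C(v)\subseteq C(v')$, the set $C(u)\setminus K$ is the union of the sets $C(v)$ over its own elements. Therefore $f(C(u)\setminus K)\le96n^3\sigma$.

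One of the two sets $C(u)$ and $C(u)\setminus K$, call it $A$, has $N(A)\ge\sigma/(2n)$. It satisfies
\[
f(A)\le192n^4N(A)<N(A)/\epsilon .
\]
We fix one such $u$ for each critical $U$, and call $u$ the \emph{anchor} and $C(u)$ the \emph{core} of $U$.

\emph{Step 5: the kernels.} For each $u$ that occurs as an anchor, let $U_u$ have the largest scale among the critical sets with anchor $u$. The kernels are the cores of the sets $U_u$. Step 4 gives (ii). If $U$ is any critical set with anchor $u$, then $U\cap U_u$ contains $u$ and, by \eqref{eq:inter}, is cheap in $U_u$. So $U$ contains the core of $U_u$. With Step 2, this gives (i).
\end{proof}

We can now reduce the number of guards on one side without increasing it on the other.

\begin{lemma}\label{lem:reduce}
If $k>r$, then $P(k,l)\le\big(n^rP(r,l)\big)^{\mathcal{O}(1)}\,P(\lfloor 7k/8\rfloor,l)$.
\end{lemma}
\begin{proof}
Let $Z$ guard $f$ and let $\bar Z$ guard $\bar f$, with $|Z|\le k$ and $|\bar Z|\le l$.

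\emph{Step 1: a nonnegative energy.} We construct a vector $e_p\ge0$, supported on $Z$ and affine in $p$, such that the energy $g(U)=f(U)+e(U)$ is nonnegative and $\bar Z$ guards $\bar g$. All these conditions are affine inequalities in $p$. It is thus enough to construct $e$ at each corner of $W$ and to interpolate.

At a corner, choose $e\ge0$, supported on $Z$, with $g\ge0$ and with $e(Z)$ as small as possible. This is possible because $Z$ guards $f$. Every $z$ with $e_z>0$ lies in a set on which $g$ vanishes. By \eqref{eq:sub}, $g$ vanishes on the union $B$ of these sets. If $U$ is disjoint from $\bar Z$, then \eqref{eq:posi} gives
\[
\bar g(U)=\bar g(U)+g(B)\ge\bar g(U\setminus B)+g(B\setminus U)\ge\bar f(U\setminus B)\ge0 .
\]

\emph{Step 2: problems with few guards.} For $R\subseteq Z$ with $|R|\le r$, let
\[
h_p(R)=\min_{U\supseteq R}g_p(U).
\]
Subtract a large constant from the linear coefficients of $g$ at the vertices of $R$. The resulting energy is guarded by $R$, its mirror is guarded by $\bar Z$, and its value function is $h(R)$ minus a constant. So $h(R)$ has at most $P(r,l)$ cells.

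Define $e'_z=\min\{e_z,h(\{z\})\}\ge0$ for $z\in Z$, let $e'$ vanish outside $Z$, and put
\[
f'(U)=g(U)-e'(U),\qquad \Delta(R)=h(R)-e'(R).
\]
By observation 3, applied three times, we can tile $W$ by $(n^rP(r,l))^{\mathcal{O}(1)}$ triangles on which every $h(R)$ is affine, $e'$ is affine, and every $\Delta(R)$ has a constant sign in the interior. Fix one tile $W'$. It suffices to show that $f$ has at most $n^{\mathcal{O}(1)}P(\lfloor7k/8\rfloor,l)$ cells on $W'$.

On $W'$, $f'$ is an energy guarded by $Z$, and its mirror is guarded by $\bar Z$. Since $h(R)$ is affine on $W'$, some set attains it at all points of $W'$. Let $U_R$ be an inclusion-minimal such set. For every $X\subseteq V$, \eqref{eq:sub} gives
\begin{equation}\label{eq:absorb}
f'(X\cup U_R)-f'(X)\le g(U_R)-g(X\cap U_R)-e'(R\setminus X)\le\Delta(R)-\Delta(R\cap X).
\end{equation}
If $e'_z<e_z$, then $\Delta(\{z\})=0=\Delta(\emptyset)$, and by \eqref{eq:absorb} the largest minimizer of $f'$ contains $z$. Since $f(X)=f'(X)-(e-e')(X)$, it follows that $\min f=\min f'-(e-e')(Z)$. Hence $f$ and $f'$ have the same cells on $W'$, and we work with $f'$ from now on.

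Call $R$ \emph{overloaded} if $\Delta(R)<0$ in the interior of $W'$. By the definition of $e'$, such a set has at least two elements. Choose a maximal family $\mathcal R$ of pairwise disjoint, inclusion-minimal overloaded sets, and let $Z_0$ be its union.

\emph{Step 3: the case $|Z_0|\ge k/4$.} Let $R\in\mathcal R$. By the minimality of $R$, the right side of \eqref{eq:absorb} is never positive. So $U_R$ lies in the largest minimizer of $f'_p$ for all $p\in W'$.

Moreover, $G[U_R]$ is connected. Indeed, since $g\ge0$ and $U_R$ is minimal, each of its components $C$ meets $R$. If there were two or more, the sets $R\cap C$ would not be overloaded, and we would get
\[
h(R)=\sum_C g(C)\ge\sum_C h(R\cap C)\ge e'(R),
\]
a contradiction.

Apply observation 2 with $D=\bigcup_{R\in\mathcal R}U_R$. Each $R\in\mathcal R$ is mapped to a single vertex, so the image of $Z$ has at most $k-|Z_0|/2\le7k/8$ elements. There are thus at most $P(\lfloor7k/8\rfloor,l)$ cells on $W'$.

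\emph{Step 4: the case $|Z_0|<k/4$.} Call $U\subseteq V\setminus Z_0$ \emph{small} if $|U\cap Z|\le r$. By the maximality of $\mathcal R$, the set $U\cap Z$ is then not overloaded. Hence $f'_p(U)\ge\Delta_p(U\cap Z)\ge0$ for all $p\in W'$.

Apply Lemma \ref{lem:cover} to $f'$ on $W'$, and fix one of the regions $M=M(q)$. Put
\[
N(U)=\max_{p\in M}|f'_p(U)-f'_q(U)| .
\]
Because $\alpha$ does not depend on $p$, this function has the form required in Lemma \ref{lem:kernel}. By \eqref{eq:stretch},
\begin{equation}\label{eq:small}
f'_q(U)\ge N(U)/\epsilon\quad\text{for every small } U .
\end{equation}

Let $D$ be the union of all subsets of $V\setminus Z_0$ that are stable for $f'_q$ and $N$. A stable set $U$ satisfies $f'_p(U)<f'_p(A)$ for all $A\subsetneq U$ and all $p\in M$. By \eqref{eq:sub}, it lies in every minimizer of $f'_p$. Also, each component of $G[U]$ has negative energy, and so is not small. Hence $G[D]$ has at most $k/r$ components, and on $M$ we may contract them by observation 2.

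The set $\Omega=V\setminus(Z_0\cup D)$ has no stable subset, so Lemma \ref{lem:kernel} provides at most $n$ kernels. By (ii) and \eqref{eq:small}, each kernel contains more than $r$ vertices of $Z$. We repeatedly pick a vertex of $Z$ that meets at least a fraction $r/k$ of the kernels not yet met. This gives a set $H$ that meets all kernels, with $|H|\le(k/r)\ln n+1$.

By (i), every $U\subseteq\Omega\setminus H$ satisfies $f'_p(U)\ge f'_q(U)-N(U)\ge0$ for all $p\in M$. So, on $M$, the contracted energy is guarded by $Z_0$, $H$ and the contracted vertices. Their total number is at most
\[
\frac k4+\frac kr(\ln n+2)\le\frac{3k}{4}.
\]
The image of $\bar Z$ still guards the mirror. Since $M$ is a union of at most four triangles, there are at most $4P(\lfloor7k/8\rfloor,l)$ cells on $M$. Summing over the $n^{\mathcal{O}(1)}$ regions completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:planar}]
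Applying Lemma \ref{lem:reduce} $\mathcal{O}(\log n)$ times gives $P(n,l)\le(n^rP(r,l))^{\mathcal{O}(\log n)}$ for every $l$. We use this with $l=n$ and with $l=r$. Since $P(r,n)=P(n,r)$, Lemma \ref{lem:few} yields
\[
P(n,n)\le\big(n^rP(r,r)\big)^{\mathcal{O}(\log^2n)}\le n^{\mathcal{O}(\log^4n)} .
\]
The bound on $T(G)$ follows from Theorem \ref{th:cuts}.
\end{proof}

For bounded treewidth, a shorter argument gives a polynomial bound. Superimposing two subdivisions of the plane can multiply their numbers of cells, so a direct divide and conquer fails. We avoid this by running the induction on \emph{pairs} of energies. Inequality \eqref{eq:pairs} below is a simple relative of Weibel's bounds for Minkowski sums \cite{weibel}.

\begin{theorem}\label{th:tw}
If $G$ has treewidth at most $w$, where $1\le w<n$, then $T(G)\le2\cdot4^w(2n/w)^{4w+9}$. If $G$ is a tree, then $T(G)=\mathcal{O}(n^9)$.
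\end{theorem}
\begin{proof}
Write $|F|$ for the number of cells of $F$. For $j\ge2$ value functions on the same triangle, we claim that
\begin{equation}\label{eq:pairs}
|F_1+\dots+F_j|\le\sum_{a<b}|F_a+F_b| .
\end{equation}
By concavity, the cells of the sum are the two-dimensional intersections $C=C_1\cap\dots\cap C_j$ of cells of the summands. Let $p$ be the lexicographically least point of $C$. The two sides of $C$ at $p$ lie on sides of at most two of the $C_i$. So, for some $a<b$, the cell $C_a\cap C_b$ of $F_a+F_b$ has least point $p$ and coincides with $C$ near $p$. This cell determines $C$, which proves \eqref{eq:pairs}.

Let $Q(\nu)$ be the maximum of $|F+F'|$ over pairs of energies on graphs of treewidth at most $w$ with at most $\nu$ vertices each. Such a graph has a separator of at most $w+1$ vertices whose removal leaves components of size at most $\nu/2$ \cite{rs2}. By merging the two smallest groups while there are four or more, we arrange the components into three groups of size at most $\nu/2$, some possibly empty.

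There are at most $K=2^{w+1}$ choices for the intersection of $X$ with the separator. For each choice, the minimum energy is an affine function plus three value functions, one for each group. The two graphs thus give at most $6K$ smaller value functions. By \eqref{eq:pairs}, their sum has at most $18K^2Q(\nu/2)$ cells. On each of these cells, $F+F'$ is a minimum of at most $K^2$ affine functions. Hence
\[
Q(\nu)\le18K^4Q(\nu/2)\le2^{4w+9}Q(\nu/2).
\]
We apply this $\lceil\log_2(n/w)\rceil$ times, and use $Q(w)\le4^w$ and Theorem \ref{th:cuts}. In a forest, one vertex suffices as a separator, so $K=2$ and $18K^4<2^9$.
\end{proof}

\begin{theorem}\label{th:lower}
The following lower bounds hold.
\begin{enumerate}[label=(\alph*)]
\item For $1\le w<n$, some graph with $n$ vertices and treewidth at most $w$ has $T(G)\ge(2n/w)^{\Omega(w)}$.
\item The square grid with both diagonals in every square, and the square grid with two layers, have $T(G)\ge2^{\Omega(\sqrt n)}$.
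\item The ordinary square grid has $T(G)\ge n^{\Omega(\log n)}$.
\end{enumerate}
\end{theorem}

For (a) and (b), we make the signs of $x^*$ count in binary. The simulation of a monotone circuit by a cut with rapidly decreasing weights is in the spirit of \cite{gss}. Part (c) is a reduction from the theorem of Gajjar and Radhakrishnan \cite{gr}.

\begin{proof}
Identify a set $X$ with its indicator vector. Consider any function
\begin{equation}\label{eq:quad}
E_\tau(X)=\sum_v\ell_v(\tau)X_v-\sum_{uv}\beta_{uv}X_uX_v,\qquad\tau\in[0,1],
\end{equation}
where the $\ell_v$ are affine and $\beta\ge0$ is supported on the edges of a graph $G_0$. Let $G_0^+$ be $G_0$ with one leaf attached to each vertex. We first show how to realize $E_\tau$ by WFL on any graph that has $G_0^+$ as a minor.

Put $s=1+\tau$. Since $-2X_uX_v=|X_u-X_v|-X_u-X_v$, we can write $E_\tau(X)=\alpha(\partial X)+a(X)-s\,y(X)$. Give the edge from $v$ to its leaf the weight $|a_v|$. Give the leaf the input $-L$ if $a_v\ge0$ and $L$ otherwise, where $L>\max_v|a_v|$. Every minimizer of $f_{s,0}$ in \eqref{eq:level} contains exactly the leaves with input $L$. So the new edge contributes $a_vX_v$ plus a constant.

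In a larger graph, give large weights to the edges to be contracted and weight zero to those to be deleted. Put each input on one vertex of its branch set, and zero on all other vertices. By Theorem \ref{th:cuts}, the bits $X_v=[x_v^*(1/s)>0]$, for $v$ in $G_0$, minimize $E_\tau$. Each of these bits changes at most once on a linear segment of the path.

(a) Fix integers $j,h\ge1$, and let $B=jh$. A \emph{block of level $a$} consists of a positive and a negative vertex of index $i$ for each $i$ with $(a-1)j<i\le aj$. Build a rooted tree of blocks whose root has level $h$, and in which a block of level $a$ has one child of each level $1,\dots,a-1$. This tree has $2^{h-1}$ blocks. Let $G_0$ join any two vertices in the same block or in adjacent blocks. Then $G_0^+$ has $j2^{h+1}$ vertices and treewidth at most $4j-1$.

For a vertex $v$ of index $i=i(v)$ and for $i'<i$, the block of $v$ and its children together contain exactly one positive vertex $v^+_{i'}$ and one negative vertex $v^-_{i'}$ of index $i'$. Define
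\[
\varphi_v=\begin{cases}
\tau-2^{-i}-\sum_{i'<i}2^{-i'}\big(1-X_{v^-_{i'}}\big)&\text{if $v$ is positive},\\[2pt]
2^{-i}-\tau+\sum_{i'<i}2^{-i'}X_{v^+_{i'}}&\text{if $v$ is negative}.
\end{cases}
\]
With $\rho=2^{-B-2}/(j2^h)$, the function $E_\tau(X)=-\sum_v\rho^{i(v)}X_v\varphi_v$ has the form \eqref{eq:quad}.

Let $\tau=\sum_{i\le B}2^{-i}\tau_i+2^{-B-1}$, with $\tau_i\in\{0,1\}$. We claim that a minimizer assigns $\tau_i$ to all positive vertices of index $i$, and $1-\tau_i$ to all negative ones. Otherwise, take a wrong vertex $v$ of least index $i$. The variables in $\varphi_v$ are correct, so $|\varphi_v|\ge2^{-B-1}$, and $\varphi_v>0$ exactly when $X_v$ should be $1$. Correcting $X_v$ lowers its own term by at least $\rho^i2^{-B-1}$. It raises the other terms by at most $j2^h\rho^{i+1}=\rho^i2^{-B-2}$ in total, a contradiction.

A vertex of index $B$ therefore changes its bit at least $2^B-1$ times, and $T\ge2^{jh}-1$. For $w\ge3$, take $j=\lfloor(w+1)/4\rfloor$ and $h=\lfloor\log_2(n/(2j))\rfloor$, and add isolated vertices. Then $jh=\Omega(w\log(2n/w))$. For $w\le2$, and in the finitely many cases with $jh=1$, a chain suffices \cite{bfr}.

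(b) Taking $h=1$ above shows that $T(G)\ge2^j-1$ whenever $G$ has the complete graph $K_{4j}$ as a minor. The $\nu\times\nu\times2$ grid has a $K_\nu$ minor: the $i$th branch set is row $i$ of one layer together with column $i$ of the other.

The eight-neighbor grid with $\nu$ rows and $\nu+1$ columns has one too. Start a path in each row. Between consecutive columns, exchange the paths in rows $i$ and $i+1$, alternately for all odd $i$ and for all even $i$. After $\nu$ steps their order is reversed, so every two of these disjoint paths are adjacent somewhere.

(c) By \cite[Theorem 1 and Section 1.1]{gr}, there are acyclic plane digraphs on $\nu$ vertices, with a source and a sink on a common face and with edge costs $c_e(\tau)$ affine in $\tau$, in which the cost of a shortest source--sink path has $\nu^{\Omega(\log\nu)}$ pieces. Rescale $\tau$ so that all pieces occur in $[0,1]$.

Add an edge from the sink to the source through the common face. Assign a bit to every face, with the bits on the left and on the right of the new edge fixed to $1$ and $0$. On the original edges, $X_{\mathrm{left}(e)}-X_{\mathrm{right}(e)}$ is an integer flow of value one. The digraph is acyclic, so this flow is a path whenever it is nonnegative. Every source--sink path arises in this way. For large $L$, the minimum of
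\[
\sum_ec_e(\tau)\big(X_{\mathrm{left}(e)}-X_{\mathrm{right}(e)}\big)+L\sum_eX_{\mathrm{right}(e)}\big(1-X_{\mathrm{left}(e)}\big)
\]
is therefore the cost of a shortest path.

Up to a term that does not depend on $X$, this function has the form \eqref{eq:quad}, on a planar graph $G_0$ with $\mathcal{O}(\nu)$ vertices. One linear segment of $x^*$ produces only $\mathcal{O}(\nu)$ different vectors $X$, so $T\ge\nu^{\Omega(\log\nu)}$. Finally, the planar graph $G_0^+$ is a minor of a square grid of side $\mathcal{O}(\nu)$ \cite{rst}.
\end{proof}

\begin{remark}
A minor-closed class of graphs of unbounded treewidth contains all square grids \cite{rs5}. By Theorems \ref{th:tw} and \ref{th:lower}(c), $T(G)$ is polynomially bounded on a minor-closed class if and only if the class has bounded treewidth. The grids of Theorem \ref{th:lower}(b) have treewidth $\mathcal{O}(\sqrt n)$, which gives the last upper bound in our table.
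\end{remark}

\begin{remark}\label{rem:alg}
For rational data, the path can be computed in time polynomial in $T$ and in the input length (see the Supplementary Material). A validation error $\|y'-x^*(\gamma)\|_2^2$ is quadratic on each segment. It can thus be minimized exactly over $\gamma$ in quasi-polynomial time on planar graphs, and in polynomial time when the treewidth is bounded.
\end{remark}

\section{Future work}

The worst-case path of WFL is polynomial for bounded treewidth, quasi-polynomial but not polynomial for planar graphs, and exponential in $\sqrt n$ for grids with diagonals. Our exponents are not sharp. For planar graphs, a gap remains between $n^{\Omega(\log n)}$ and $n^{\mathcal{O}(\log^4n)}$. For trees, the exponent lies between $2$ and $9$.

Planar duality enters the proof of Theorem \ref{th:planar} only through Lemma \ref{lem:few}. It is natural to ask whether a quasi-polynomial version of that lemma, and with it a quasi-polynomial bound on $T$, holds for every class of graphs that excludes a fixed minor.

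\newpage
\noindent{\bf\large Supplementary Material}

\section{Proof of Theorem \ref{th:cuts}}

\begin{proof}
Put $z(s)=s\,x^*(1/s)$. Then $z$ is affine on an interval of values of $s$ if and only if $x^*$ is affine on the corresponding interval of values of $\gamma$.

The optimality conditions of \eqref{eq:wfl} state that there is a flow with net outflow $sy_v-z_v$ at each vertex $v$. It carries at most $\alpha_{uv}$ along the edge $uv$, and exactly $\alpha_{uv}$ from $u$ to $v$ if $z_u>z_v$. Hence $s\,y(X)-z(X)\le\alpha(\partial X)$ for all $X$, with equality for $X=\{v:z_v>t\}$. It follows that
\[
f_{s,t}(X)\ge\sum_{v\in X}(t-z_v)\ge-\sum_v(z_v-t)_+ ,
\]
with equality throughout for that set. This proves the first statement, and shows that $F(s,t)=-\sum_v(z_v(s)-t)_+$.

Choose a rectangle $[s_0,s_1]\times[-L,L]$, with $s_0>0$, such that $(s_0,s_1)$ contains all breakpoints of $z$ and $|z_v|<L$ on $[s_0,s_1]$. Let $F$ have $c$ cells on this rectangle. Mark the least and the greatest value of $s$ in each cell, which gives at most $2c$ marks.

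Between two consecutive marks, every vertical line meets the interiors of the same cells in the same order, and consecutive cells are separated by disjoint straight segments. The point $(s,z_v(s))$ is a kink of $F(s,\cdot)$, so it lies on one of these segments. By continuity, it stays on the same one. Thus $z$ is affine between consecutive marks, and $T\le2c$. Any triangle that contains the rectangle has at least $c$ cells.
\end{proof}

\section{Proof of Lemma \ref{lem:cover}}

The first paragraph of the proof is a version of a lemma that Radzik \cite{radzik} credits to Goemans. A \emph{dyadic interval} is an interval $[2^i,2^{i+1})$ with $i\in\mathbb{Z}$.

\begin{proof}
Fix $\mu\ge2$ real numbers, and consider their integer combinations with coefficients in $[-6,6]$. The positive ones meet only $\mathcal{O}(\mu\log\mu)$ dyadic intervals. Indeed, if they meet $2j$ intervals, we can choose $j$ of them such that each is more than twice the previous one. Their $2^j$ subset sums are distinct integer combinations with coefficients in $[-6j,6j]$. So $2^j\le(12j+1)^\mu$, and $j=\mathcal{O}(\mu\log\mu)$.

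Let $p_1,p_2,p_3$ be the corners of $W$, so that $f_p=\sum_i\lambda_i(p)f_{p_i}$. Every side of a cell lies on a line $\langle a,\lambda\rangle=0$, where $a$ is either a coordinate vector or a vector $(f_{p_i}(X)-f_{p_i}(X'))_{i\le3}$. The entries of $a$ are combinations, with coefficients in $\{0,\pm1\}$, of $\mathcal{O}(n)$ fixed numbers: $1$, the edge weights, and the entries of $b_{p_1},b_{p_2},b_{p_3}$.

A corner of a cell lies on two such lines, with vectors $a$ and $a'$. Its barycentric coordinates are the entries of the cross product $a\times a'$, divided by their sum. The numerators and the denominator are integer combinations, with coefficients in $[-6,6]$, of $\mu=\mathcal{O}(n^2)$ fixed products. So the nonzero coordinates of all corners of all cells lie in $n^{\mathcal{O}(1)}$ dyadic intervals.

Represent each cell by the centroid of three of its corners, which is an interior point of the cell. Each coordinate of this point is positive, and is within a factor $3$ of a coordinate of one of the corners. These coordinates therefore also lie in $n^{\mathcal{O}(1)}$ dyadic intervals.

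Split each of these intervals into $1/\epsilon$ equal parts, and group the representatives by the parts that contain their three coordinates. There are $n^{\mathcal{O}(1)}$ groups. If $q$ is any member of a group, then $M(q)$ contains the whole group. Since $M(q)$ is a convex polygon with nonempty interior, it has a two-dimensional intersection with every cell represented in that group.
\end{proof}

\section{Computing the path}

We justify Remark \ref{rem:alg}. Record, for each $\gamma$, the vector of signs of the $m$ differences $x_u^*(\gamma)-x_v^*(\gamma)$. On one linear segment, this vector takes at most $2m+1$ values.

Given a sign vector, write the optimality conditions of \eqref{eq:wfl} with $x_u=x_v$ on the edges of sign zero. On each other edge, impose the corresponding weak inequality and the flow $\gamma\alpha_{uv}$ in the corresponding direction. This is a linear system in $\gamma$, $x$ and the flow. Its projection on $\gamma$ is a closed interval, on which $x^*$ is affine by convexity and uniqueness. Linear programming finds this interval, and its endpoints have polynomial bit length.

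\begin{enumerate}[leftmargin=*]
\item Choose a maximal interval of $(0,\infty)$ that is not yet covered. Let $\gamma$ be its midpoint, or its left end plus one if it is unbounded.
\item Solve \eqref{eq:wfl} at $\gamma$, and mark the interval of the resulting sign vector as covered.
\item Repeat until $(0,\infty)$ is covered.
\end{enumerate}

Each iteration takes polynomial time and finds a new sign vector, so there are at most $(2m+1)T$ iterations.

\end{document}
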